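\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\esssup}{\operatorname*{ess\,sup}}
\newcommand{\uP}{\underline P}
\newcommand{\tB}{\widetilde B}
\newcommand{\tR}{\widetilde R}

\begin{document}

\title{Stochastic Riccati equations with a jump and regime switching: the exact lower bounds on the weights when the state or the noise has dimension at most two}
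\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.}
We consider linear-quadratic control with bounded random coefficients, regime switching and a jump at a random horizon, under immersion and with a bounded jump intensity. For a scalar state, Hu, Shi and Xu solved the associated system of stochastic Riccati equations in three cases, each of which bounds the cost weights from below. We ask which lower bounds guarantee solvability. For a $d$-dimensional state and an $n$-dimensional Brownian motion, it suffices that the bounds admit a \emph{left-regular} subsolution. This is a pathwise condition on a left neighbourhood of each time, and it does not require uniform convexity. Our main result is that the condition is also necessary when $\min(d,n)\le2$: if it fails for nonnegative bounds, then an arbitrarily small increase of the weights leaves the system with no nonnegative solution. The restriction on the dimensions is sharp, since for all $d,n\geq3$ necessity fails in a model with two regimes. We also give explicit forms of the condition in special cases, prove uniqueness among solutions lying uniformly above a subsolution, and identify the optimal value.

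\section{Introduction}

A stochastic linear-quadratic (LQ) problem with random coefficients leads to a stochastic Riccati equation (SRE), whose generator involves the inverse of an effective control weight. Tang \cite{T1,T2} solved this equation for nonnegative weights with a uniformly positive control weight. Kohlmann and Tang \cite{KT} treated a singular case, in which positivity comes from the terminal weight and the diffusion coefficient.

When the horizon ends at a default time, the jump of the state is a third source of positivity. Using the decomposition method of Kharroubi, Lim and Ngoupeyou \cite{KLN}, Hu, Shi and Xu \cite{HSX} solved the system of SREs for a scalar state with regime switching in a standard case and two singular cases. Related systems with Poisson jumps and cone constraints are solved in \cite{HSX2,SX}.

More general existence theorems also rest on a uniform margin. Zhang, Dong and Meng \cite{ZDM} treat matrix equations with jumps and a uniformly positive control weight. Du \cite{Du} assumes a subsolution that survives a uniform decrease of the control weight. Uniform convexity of the cost is assumed by Sun, Xiong and Yong \cite{SXY}, by Wen, Li, Xiong and Zhang \cite{WLXZ} with switching, and by Ding, Wen, Xiong and Zhang \cite{DWXZ} with Poisson jumps.

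The closest work to ours is that of Zhang, Yang and Meng \cite{ZYM}. For one Brownian motion and no switching, they show that a bounded value matrix solves the SRE up to a nonnegative measure. They prove that the measure vanishes where the effective control weight is uniformly positive, and give examples in which it does not vanish.

Each case in \cite{HSX} says that, for suitable dynamics, the SREs are solvable for \emph{all} weights above certain lower bounds. The main contribution of this paper, Theorem \ref{main}, determines all lower bounds with this property when $\min(d,n)\le 2$. This range contains the setting $d=1$ of \cite{HSX} and the setting $n=1$ of \cite{ZYM}. For nonnegative bounds, the answer is that a nonnegative solution exists for all larger weights if and only if some subsolution has an effective control weight $\cR$ with
\[
\tB'\tB\le\beta\,\cR,\qquad \sum_kD_k'D_k\le\kappa\,\cR,
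\]
where, almost surely, $\beta$ is integrable and $\kappa$ is bounded on some left neighbourhood of each time. Here $\tB$ and $D_k$ are the coefficients of the control in the drift and the diffusion before default. The matrix $\cR$ may be singular, and it may degenerate at any rate to the right of a given time.

Sufficiency holds in all dimensions and follows by localizing known arguments. The main work is in the converse. If $\kappa$ is unbounded, the controller can add noise at almost no cost, and in dimension at most two this noise brings the state close to zero with high probability. We choose a small random increase of the weights for which the failures of this strategy cost almost nothing, and the value matrix is then forced to jump. In dimension three Brownian motion is transient, and this leads to a counterexample.

Section 2 formulates the problem. Section 3 proves the solvability results and derives explicit conditions. Section 4 returns to the LQ problem, and Section 5 illustrates the results with mean-variance hedging. The appendix constructs the maximal subsolution.

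\section{Problem formulation}

Let $W=(W^1,\dots,W^n)$ be a Brownian motion with augmented filtration $\mathbb F=(\cF_t)$. Let $\tau>0$ be a random time and $\mathbb G$ the progressive enlargement of $\mathbb F$ by $\tau$. Let $\alpha$ be a Markov chain on $\{1,\dots,\ell\}$ with generator $(q_{ij})$, independent of $(W,\tau)$. We write $\mathbb H=(\mathcal H_t)$ for the usual augmentation of the filtration generated by $\mathbb G$ and $\alpha$. Fix $T>0$ and put $\zeta=T\wedge\tau$.

A prime denotes transposition, $\dagger$ the Moore--Penrose inverse and $|\cdot|$ the Frobenius norm. Symmetric matrices are ordered as quadratic forms. The integral $\int_s^t$ is over $(s,t]$, and $c$ is a positive constant that may change from line to line.

\begin{assumption}\label{a1}
Every $\mathbb F$-martingale is a $\mathbb G$-martingale, and $M_t=\one_{\tau\le t}-\int_0^{t\wedge\tau}\lambda_sds$ is a $\mathbb G$-martingale for some bounded $\mathbb F$-predictable $\lambda\geq0$.
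\end{assumption}

It follows that, conditionally on $\cF_T$, the time $\tau$ has hazard rate $\lambda$ on $[0,T]$; see \cite{BR}. In particular $\PP(\tau>T\,|\,\cF_T)>0$.

A control is admissible if it is $\R^m$-valued, $\mathbb H$-predictable and $\E\int_0^\zeta|u|^2dt<\infty$. The $\R^d$-valued state solves, on $[0,\zeta]$,
\begin{equation}\label{state}
dX=(AX_-+Bu)dt+\sum_{k=1}^n(C_kX_-+D_ku)dW^k+(EX_-+Fu)dM,
\end{equation}
with $X_0=x$ and $\alpha_0=i_0$, where $A=A_t^{\alpha_{t-}}$ and so on. The problem is to minimize
\begin{equation}\label{LQ}
J(x,i_0,u)=\E\Big[\int_0^\zeta(X'QX+u'Ru)dt+X_\zeta'G^{\alpha_\zeta}X_\zeta\Big],
\qquad G^i=G^{b,i}\one_{T<\tau}+G^{a,i}_\tau\one_{\tau\le T}.
\end{equation}

\begin{assumption}\label{a2}
The matrix processes $A^i,B^i,C_k^i,D_k^i,E^i,F^i,Q^i,R^i,G^{a,i}$ are bounded and $\mathbb F$-predictable, and $G^{b,i}$ is bounded and $\cF_T$-measurable. The \emph{weights} $w=(Q^i,R^i,G^{a,i},G^{b,i})_{i\le\ell}$ are symmetric.
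\end{assumption}

Both assumptions hold throughout. The dynamics are fixed, and the weights vary subject to Assumption \ref{a2}. We write $\hat w\geq w$ if every component of $\hat w$ dominates that of $w$. For a constant $\gamma>0$, the weights $w+\gamma$ are obtained by adding $\gamma I$ to every $R^i$ and every $G^{b,i}$.

Outside Section 4, stopping times refer to $\mathbb F$ and take values in $[0,T]$. In this filtration optional processes are predictable. Each stopping time $\sigma>0$ is announced by stopping times $\sigma_r\uparrow\sigma$ with $\sigma_r<\sigma$, and $\cF_\sigma=\bigvee_r\cF_{\sigma_r}$.

\section{Solvability of stochastic Riccati equations}

For $(x,u)\in\R^d\times\R^m$ and a regime $i$, write $y_k=C_k^ix+D_k^iu$ and $z=E^ix+F^iu$. The system of SREs with a jump is
\begin{equation}\label{jump}
\bar P^i_t=G^i+\int_{t\wedge\tau}^\zeta\mathsf F^ids-\sum_k\int_{t\wedge\tau}^\zeta\bar\Lambda_k^idW^k-\int_{t\wedge\tau}^\zeta U^idM,\qquad i\le\ell,
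\end{equation}
where the symmetric matrix $\mathsf F^i$ is defined by
\begin{align*}
x'\mathsf F^ix=\min_u\Big\{&x'Q^ix+u'R^iu+\sum_jq_{ij}x'\bar P^j_-x+2x'\bar P^i_-(A^ix+B^iu)\\
&+\sum_k(y_k'\bar P^i_-y_k+2x'\bar\Lambda^i_ky_k)+\lambda z'(\bar P^i_-+U^i)z+2\lambda x'U^iz\Big\}.
\end{align*}
A solution has symmetric values, with $\bar P$ bounded and $\mathbb G$-adapted, $\bar\Lambda$ and $U$ $\mathbb G$-predictable, and $U$ bounded. The minima and the integrals are required to exist. For $d=1$ this is the system of \cite{HSX}, where the coefficient of the quadratic term in $u$ is in addition required to be positive definite.

To remove the jump, put
\begin{gather*}
\widetilde A^i=A^i-\lambda E^i-\tfrac12(\lambda-q_{ii})I,\qquad \tB^i=B^i-\lambda F^i,\qquad \tR^i=R^i+\lambda(F^i)'G^{a,i}F^i,\\
f^i(x,u)=x'Q^ix+u'R^iu+\lambda(x+z)'G^{a,i}(x+z).
\end{gather*}
Given symmetric matrices $(P^j,\Lambda_k^j)$, define $\cL^i,\cN^i,\cR^i$ by
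\begin{align*}
\mathsf H^i(x,u)&:=f^i(x,u)+\sum_{j\ne i}q_{ij}x'P^jx+2x'P^i(\widetilde A^ix+\tB^iu)+\sum_k(y_k'P^iy_k+2x'\Lambda_k^iy_k)\\
&=x'\cL^ix+2u'\cN^ix+u'\cR^iu,
\end{align*}
with $\cL^i,\cR^i$ symmetric. We omit $i$ when it is fixed. Thus
\[
\cR=\tR+\sum_kD_k'PD_k,\qquad \cN=\tB'P+\sum_kD_k'(PC_k+\Lambda_k)+\lambda F'G^a(I+E).
\]
Set $\Theta=-\cR^\dagger\cN$ and, when $\cR\geq0$, $\theta=|\cR^{1/2}\Theta|$. Consider
\begin{equation}\label{SRE}
\begin{cases}
dP^i=-\big(\cL^i-(\cN^i)'(\cR^i)^\dagger\cN^i\big)dt+\sum_k\Lambda^i_kdW^k+dK^i,\qquad P^i_T=G^{b,i},\\
\cR^i\geq0,\quad \operatorname{Ran}\cN^i\subset\operatorname{Ran}\cR^i\quad\text{a.e.},\qquad i\le \ell.
\end{cases}
\end{equation}

\begin{definition}
A bounded, symmetric, c\`adl\`ag, $\mathbb F$-adapted family $P=(P^i)$ is a \emph{subsolution} if it satisfies \eqref{SRE} with $\Lambda$ predictable, each $K^i$ adapted, c\`adl\`ag and nondecreasing, and $\int(|\Lambda^i|^2+(\theta^i)^2)dt<\infty$ a.s. It is a \emph{solution} if $dK=0$. The time interval is $[0,T]$ unless a stochastic interval $[\sigma,T]$ is specified.
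\end{definition}

The forward direction of the next lemma is the construction of \cite{KLN,HSX}.

\begin{lemma}\label{link}
The formulas
\[
\bar P_t=P_t\one_{t<\tau}+G^a_\tau\one_{t\geq\tau},\qquad \bar\Lambda_t=\Lambda_t\one_{t\le\tau},\qquad U_t=(G^a_t-P_t)\one_{t\le\tau}
\]
give a bijection from the solutions of \eqref{SRE} onto those of \eqref{jump}. Integrands with the same stochastic integral on $[0,\zeta]$ are identified.
\end{lemma}

\begin{proof}
If $\lambda(\bar P_-+U-G^a)=0$, the expression minimized in $\mathsf F$ equals $\mathsf H(x,u)-\lambda x'Ux$. Before $\tau$ we have $U\,dM=-\lambda U\,dt$. So the formulas turn solutions of \eqref{SRE} into solutions of \eqref{jump}.

Conversely, a solution of \eqref{jump} has $\bar P_{\tau-}+U_\tau=G^a_\tau$ on $\{\tau\le T\}$. By compensation, $\lambda(\bar P_-+U-G^a)=0$ a.e.\ on $[0,\zeta]$. Take $\mathbb F$-predictable processes that agree with $\bar P_-$ and $\bar\Lambda$ up to $\tau$; they exist by \cite[Proposition 2.1]{KLN}. On $\{\tau>T\}$ they satisfy \eqref{SRE} with $dK=0$. An $\cF_T$-event containing $\{\tau>T\}$ has probability one. This proves both surjectivity and injectivity.
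\end{proof}

We work with \eqref{SRE} from now on. By \cite{Al}, a symmetric block matrix $\left(\begin{smallmatrix}L&N'\\N&R\end{smallmatrix}\right)$ is nonnegative if and only if $R\geq0$, $\operatorname{Ran}N\subset\operatorname{Ran}R$ and $L\geq N'R^\dagger N$. Let $P$ be a bounded semimartingale with $P_T=G^b$, written as $dP=dH+\sum_k\Lambda_kdW^k$ with $H$ of finite variation. Then $P$ is a subsolution exactly when the singular part of each $H^i$ is nondecreasing and, almost everywhere,
\begin{equation}\label{LMI}
x'\dot H^ix+\mathsf H^i(x,u)\geq0\qquad\text{for all }x,u,i.
\end{equation}
We specify and compare subsolutions on $[0,T)$, so that the terminal condition reads $P_{T-}\le G^b$. With this convention a subsolution for $w$ is one for every $\hat w\geq w$, and $0$ is a subsolution if $w\geq0$.

For a fixed regime $i$ we use the auxiliary system
\begin{equation}\label{aux}
dX=(\widetilde A^iX+\tB^iu)dt+\sum_k(C_k^iX+D_k^iu)dW^k,\qquad X_\sigma=\xi\in L^2(\cF_\sigma),
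\end{equation}
with square integrable $\mathbb F$-predictable controls. For a subsolution $P$ and stopping times $\sigma\le\rho$, It\^o's formula gives
\begin{gather}
\E\Big[X_\rho'P^i_\rho X_\rho+\int_\sigma^\rho\Big(f^i(X,u)+\sum_{j\neq i}q_{ij}X'P^jX\Big)dt\Big]=\E[\xi'P_\sigma^i\xi]+\cE_{\sigma,\rho}(\xi,u),\label{id}\\
\cE_{\sigma,\rho}(\xi,u):=\E\int_\sigma^\rho\big(|\cR^{1/2}(u-\Theta X)|^2dt+X'dK\,X\big).\nonumber
\end{gather}
The localization is removed by dominated convergence on the left and monotone convergence on the right. Note that $\cE_{\sigma,\rho}$ is a nonnegative quadratic form in $(\xi,u)$.

\begin{proposition}\label{max}
Suppose that $w$ admits a subsolution.
\begin{enumerate}
\item[(i)] For every subsolution there is $c$ such that, for all stopping times $\rho$ in its interval,
\[
\E\Big[\int_\rho^T(|\Lambda|^2+\theta^2)dt+\tr(K_T-K_\rho)\,\Big|\,\cF_\rho\Big]\le c.
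\]
In particular, $\int\theta^2dt+\int d\tr K$ is square integrable.
\item[(ii)] There is a subsolution $P[w]$ that dominates every subsolution on every interval $[\sigma,T]$. It satisfies $\inf_u\cE_{\sigma,T}(\xi,u)=0$ for all $i,\sigma,\xi$.
\item[(iii)] For every stopping time $\rho$, $P_\rho[w+1/k]\downarrow P_\rho[w]$ a.s.\ as $k\to\infty$.
\end{enumerate}
\end{proposition}

For one regime and $n=1$, parts (i) and (ii) are essentially \cite[Theorem 2.3]{ZYM}. The description of the value as a maximal solution of a matrix inequality goes back to deterministic singular control \cite{CAM}. We prove the proposition in the appendix. By (ii), $P[\hat w]\geq P[w]$ whenever $\hat w\geq w$.

\begin{definition}
For a subsolution $P$, let $\beta^i_t$ and $\kappa^i_t$ be the least nonnegative numbers such that
\[
|\tB^i_tu|^2\le\beta^i_t\,u'\cR^i_tu,\qquad \sum_k|D^i_{k,t}u|^2\le\kappa_t^i\,u'\cR^i_tu\qquad\text{for all }u,
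\]
with the value $\infty$ if there is no such number. A time $t\in(0,T]$ is \emph{regular} for a given $\omega$ if there is $s<t$ such that
\[
\int_s^t\beta^i_rdr+\esssup_{s<r<t}\kappa^i_r<\infty\qquad\text{for all }i.
\]
We call $P$ \emph{left-regular} if, almost surely, every $t\in(0,T]$ is regular.
\end{definition}

Increasing the weights or the subsolution increases $\cR$. So a time that is regular for a subsolution for $w$ is regular for $P[\hat w]$, for every $\hat w\geq w$.

\begin{theorem}[Sufficiency]\label{suff}
Suppose that $w$ admits a subsolution. Almost surely, the measures $dK^i$ of $P[w]$ do not charge the set of its regular times. Consequently, if $w$ admits a left-regular subsolution, then $P[\hat w]$ is a solution for every $\hat w\geq w$.
\end{theorem}

\begin{proof}
Fix $i$, a rational $s\in[0,T)$ and an integer $N$. Let
\[
\rho=T\wedge\inf\Big\{t>s:\int_s^t(\beta+\theta^2)dr+\esssup_{(s,t)}\kappa>N\Big\}.
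\]
The expression in braces is left-continuous in $t$, so it is at most $N$ on $(s,\rho]$. The countably many intervals $(s,\rho]$ cover the regular times. It suffices to show that $dK=0$ on $(s,\rho]$.

We have $|\tB\Theta|\le\sqrt\beta\,\theta$ and $\sum_k|D_k\Theta|^2\le\kappa\theta^2$. Hence \eqref{aux} with $u=\Theta X$ has a continuous invertible fundamental matrix $\Psi$ on $[s,\rho]$, with $\Psi_s=I$.

Fix $x$. By Proposition \ref{max}, choose $u_r$ with $\cE_{s,T}(x,u_r)\to0$. Let $X_r$ be the states and $v_r=u_r-\Theta X_r$. Then $\int_s^\rho(|\tB v_r|+\sum_k|D_kv_r|^2)dt\to0$ in probability, and
\[
d(\Psi^{-1}X_r)=\Psi^{-1}\Big(\tB v_r-\sum_k(C_k+D_k\Theta)D_kv_r\Big)dt+\Psi^{-1}\sum_kD_kv_r\,dW^k.
\]
So $X_r\to\Psi x$ uniformly on $[s,\rho]$ in probability. Since $\E\int_s^\rho X_r'dK\,X_r\to0$, we get $\int_s^\rho x'\Psi'dK\,\Psi x=0$. Letting $x$ run through a basis gives $dK=0$ on $(s,\rho]$.
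\end{proof}

For the converse we need a uniqueness theorem, which rests on a pointwise estimate.

\begin{lemma}\label{gap}
Let $P$ and $\uP$ be subsolutions, possibly for different weights, and let $\delta>0$. At almost every point where their weights $Q^i,R^i,G^{a,i}$ agree and $\Delta:=P^i-\uP^i\geq\delta I$, the quantities $\kappa,\beta$ of $P$ satisfy
\[
\kappa\le1/\delta,\qquad \beta\le c_\delta\big(1+\theta^2+\underline\theta^2+|\Lambda|^2+|\underline\Lambda|^2\big).
\]
\end{lemma}

\begin{proof}
From $\cR=\underline\cR+\sum_kD_k'\Delta D_k$ we obtain $\kappa\le1/\delta$ and $\underline\cR\le\cR$. The second bound follows from
\[
\Delta\tB u=\cN'u-\underline\cN'u-\sum_k(C_k'\Delta+\Lambda_k-\underline\Lambda_k)D_ku,
\]
because $|\cN'u|\le\theta|\cR^{1/2}u|$ and $|\underline\cN'u|\le\underline\theta|\cR^{1/2}u|$.
\end{proof}

\begin{theorem}[Uniqueness]\label{uniq}
Let $P$ be a solution for $w$. Suppose that there are a subsolution $\uP$ on $[\sigma,T]$ and a constant $\delta>0$ such that $P^i-\uP^i\geq\delta I$ on $[\sigma,T)$ for all $i$. Then $P=P[w]$ on $[\sigma,T]$.
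\end{theorem}

\begin{proof}
Fix $i$, $t<T$ and $x\neq0$, and work on $\{\sigma\le t\}$. By Lemma \ref{gap}, equation \eqref{aux} with $X_t=x$ and the feedback $u=\Theta X$ of $P$ has a continuous solution on $[t,T]$. On $[t,T)$, the positive process $S=X'(P^i-\uP^i)X$ is the sum of a nonincreasing process and $\int S\,\eta'dW$, where
\[
|\eta|\le c(1+\theta+|\Lambda|+|\underline\Lambda|).
\]
By Proposition \ref{max}(i), $\int\eta'dW$ is a BMO martingale. The stochastic exponential $Z$ of a continuous BMO martingale is a uniformly integrable martingale \cite[Theorem 2.3]{Ka}. Normalize it by $Z_t=1$. As $S/Z$ is nonincreasing, $|X|^2\le c|x|^2Z$.

Put $V=P[w]-P\geq0$, so that $V_T=0$. The process $X'V^iX+\int\sum_{j\ne i}q_{ij}X'V^jX\,ds$ is a local submartingale, and it is of class (D) by the last bound. Therefore $v(t)=\max_i\|V^i_t\one_{\sigma\le t}\|_\infty$ satisfies $v(t)\le c\int_t^Tv(s)ds$. Gronwall's inequality gives $v=0$.
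\end{proof}

The next lemma is the only step that restricts the dimensions. It adapts the suicide strategies of Harrison and Pliska \cite{HP} to a noise direction that is random and not known in advance. We use the time-change theorem \cite[Chapter V]{RY} in the following form. If $Z$ is a continuous local martingale starting from $0$ at time $s$, with $\langle Z^k,Z^l\rangle=\delta_{kl}a$, then on an extension of the space $Z$ is a Brownian motion independent of $\cF_s$, run with the clock $a$.

\begin{lemma}\label{steer}
Let $\min(d,n)\le2$. Fix a subsolution, a regime, a stopping time $\sigma>0$ and $\Omega_0\in\cF_\sigma$. Suppose that, on $\Omega_0$, $\kappa$ is essentially unbounded on every left neighbourhood of $\sigma$. Then for each $\varepsilon\in(0,1)$ there are stopping times $s\le\rho<\sigma$, an $\cF_s$-measurable $\xi$ with $\frac12\le|\xi|^2\le1$, and a bounded control $u$ for \eqref{aux}, started from $X_s=\xi$, such that
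\[
\cE_{s,\rho}(\xi,u)+\E\int_s^\rho|X|^2dt+\E(\sigma-s)\le c\varepsilon^2,\qquad
\PP\big(\Omega_0\cap\{|X_\rho|>2\sqrt\varepsilon\}\big)\le c\varepsilon.
\]
The constant $c$ does not depend on $\varepsilon$.
\end{lemma}

\begin{proof}
\emph{Step 1: choice of a cheap noise direction.} By recurrence, there is $L\geq1$ with the following property. A Brownian motion in dimension one or two, started from a unit vector, enters the $\varepsilon$-ball about $0$ before time $L$ with probability at least $1-\varepsilon$. Put $\eta=\varepsilon/\sqrt L$.

Write $\Sigma_t(v)=(D_{1,t}v,\dots,D_{n,t}v)\in\R^{d\times n}$. Cover the unit sphere of $\R^{d\times n}$ by finitely many open $\eta$-balls with centres $\Sigma^j$ on the sphere. Let $\cT_j$ be the predictable set on which some $v\in\mathbb Q^m$ satisfies
\[
|\Sigma_t(v)-\Sigma^j|<\eta,\qquad v'\cR_tv<\eta^2,
\]
and let $v^j_t$ be the first such $v$ in a fixed enumeration. These sets cover $\{\kappa>\eta^{-2}\}$. So, on $\Omega_0$, some $\cT_j$ has positive Lebesgue measure in every left neighbourhood of $\sigma$. Let $j_*$ be the first such index, with $j_*=1$ off $\Omega_0$. It is $\cF_\sigma$-measurable.

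Take $s$ so far along a sequence announcing $\sigma$ that some $\cF_s$-measurable index $\hat\jmath$ has $\PP(\hat\jmath\ne j_*)\le\varepsilon$, and that
\begin{equation}\label{late}
L\,\Big\|\int_s^\sigma(1+\theta^2)dt+\tr(K_{\sigma-}-K_s)\Big\|_{L^2(\Omega)}\le\varepsilon^2.
\end{equation}
The latter is possible by Proposition \ref{max}(i). Next take a later term $s'<\sigma$ of the sequence and a constant $b\geq1$ such that
\[
\cT=(s,s']\cap\cT_{\hat\jmath}\cap\{|v^{\hat\jmath}|\le b\}
\]
has Lebesgue measure at least $1/b$ on $\Omega_0$, except on an event of probability at most $2\varepsilon$.

\emph{Step 2: the control.} The matrix $\Sigma=\Sigma^{\hat\jmath}$ has norm one and rank at most two. Let $\pi$ be the orthogonal projection onto $(\ker\Sigma)^\perp$. Let $e$ be a unit vector of this space maximizing $|\Sigma e|$, and put $\xi=\Sigma e$. Then $\frac12\le|\xi|^2\le1$. With $h=bL/\varepsilon$, define
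\[
Z_t=h\int_s^t\one_{\cT}\,dW,\qquad a_t=h^2\int_s^t\one_\cT\,dr,\qquad
\rho=s'\wedge\inf\{t\geq s:|e+\pi Z_t|\le\varepsilon\text{ or }a_t\geq L\},
\]
and take $u=hv^{\hat\jmath}\one_{\cT}\one_{(s,\rho]}$. Since $h^2/b\geq L$, the time-change theorem and Step 1 show that $|e+\pi Z_\rho|\le\varepsilon$ on $\Omega_0$, except on an event of probability at most $3\varepsilon$. As $\xi+\Sigma Z=\Sigma(e+\pi Z)$, this gives
\begin{equation}\label{hit}
\PP\big(\Omega_0\cap\{|\xi+\Sigma Z_\rho|>\varepsilon\}\big)\le3\varepsilon.
\end{equation}

\emph{Step 3: estimates.} From $a_\rho\le L$ we get the pathwise bounds
\begin{gather*}
\int_s^\rho|u|dt\le\varepsilon,\qquad \int_s^\rho u'\cR u\,dt\le\varepsilon^2,\\
\int_s^\rho|\Sigma_t(u)|^2dt\le4L,\qquad \int_s^\rho|\Sigma_t(u)-h\one_\cT\Sigma|^2dt\le\varepsilon^2.
\end{gather*}
The first and third, with the Burkholder--Davis--Gundy and Gronwall inequalities, yield $\E\sup_{[s,\rho]}|X|^4\le cL^2$. By \eqref{late} and the Cauchy--Schwarz inequality,
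\[
\E\int_s^\rho|X|^2\big((1+\theta^2)dt+d\tr K\big)\le c\varepsilon^2.
\]
Together with the second bound and \eqref{late}, this proves the first assertion. Equation \eqref{aux} now gives $\E|X_\rho-\xi-\Sigma Z_\rho|^2\le c\varepsilon^2$. Chebyshev's inequality and \eqref{hit} prove the second assertion.
\end{proof}

\begin{theorem}[Necessity]\label{nec}
Let $\min(d,n)\le2$. Suppose that $w$ admits a subsolution, but no left-regular one. Then for every $\gamma_0>0$ there are weights $w\le\hat w\le w+\gamma_0$ such that $P[\hat w]$ has a jump with positive probability. Moreover, no solution for $\hat w$ dominates a subsolution for $w$.
\end{theorem}

\begin{proof}
\emph{Step 1: a singular time and a family of perturbations.} Put $P=P[w]$. Let $S_1^i$ be the set of $(t,\omega)$, $t>0$, for which $\kappa^i$ is essentially unbounded on every left neighbourhood of $t$. Let $S_2^i$ be the set of points outside $S^i_1$ for which $\beta^i$ is integrable on no left neighbourhood. These sets are predictable, because $\esssup_{(s,t)}\kappa^i$ and $\int_s^t\beta^i$ are adapted and left-continuous in $t$ for each rational $s$.

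Since $P$ is not left-regular, one of these sets is not evanescent; fix it, and with it the regime $i$. By the predictable section theorem, there are a stopping time $\sigma>0$ and $\Omega_0\in\cF_\sigma$, with $\PP(\Omega_0)>0$, such that $\sigma$ lies in this set on $\Omega_0$.

We shall choose an $\cF_\sigma$-measurable $\gamma\in[0,\gamma_0]$ that is a.s.\ positive on $\Omega_0$. Define $\hat w$ by adding $\gamma\one_{(\sigma,T]}I$ to every $R^j$ and $\gamma I$ to every $G^{b,j}$. Write $\hat P=P[\hat w]$ and $V=\hat P-P\geq0$.

For any pair solving \eqref{aux} from $\sigma$, It\^o's formula for $e^{ct}|X_t|^2$ gives $|\xi|^2\le c\,\E[|X_T|^2+\int_\sigma^T|u|^2dt\,|\,\cF_\sigma]$. Subtract \eqref{id} for $P$ from \eqref{id} for $\hat P$, and apply Proposition \ref{max}(ii) to $\hat P$. This gives $V^i_\sigma\geq\gamma I/c$. Since $P_{\sigma-}\le P_\sigma$,
\begin{equation}\label{strict}
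\hat P^i_\sigma-P^i_{\sigma-}>0\quad\text{on }\Omega_0.
\end{equation}
We shall arrange that
\begin{equation}\label{sing}
V^i_{\sigma-}=\hat P^i_{\sigma-}-P^i_{\sigma-}\ \text{ is singular a.s.\ on }\Omega_0.
\end{equation}
Then $\hat P^i$ jumps at $\sigma$ on $\Omega_0$.

\emph{Step 2: the set is $S_2^i$.} Take $\gamma=\gamma_0$. Consider a path in $\Omega_0$ with $V^i_{\sigma-}>0$. The weights $w$ and $\hat w$ agree before $\sigma$, so Lemma \ref{gap} shows that $\hat\beta^i$ is integrable on a left neighbourhood of $\sigma$. There
\[
\hat\cR^i=\cR^i+\sum_k(D^i_k)'V^iD^i_k\le(1+c\kappa^i)\cR^i,\qquad\text{so}\qquad \beta^i\le(1+c\kappa^i)\hat\beta^i.
\]
As $\kappa^i$ is bounded on a left neighbourhood of $\sigma$, this contradicts $\sigma\in S_2^i$. Thus \eqref{sing} holds.

\emph{Step 3: the set is $S_1^i$.} Apply Lemma \ref{steer} to $P$ with $\varepsilon_r=2^{-r}$, $r\geq1$, to obtain $s_r,\rho_r,\xi_r,u_r$ and states $X_r$. Put
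\[
Y_r=X_r(\rho_r),\qquad \Omega_r=\{|Y_r|>2\sqrt{\varepsilon_r}\}\in\cF_{\rho_r}.
\]
By Proposition \ref{max}(iii) and dominated convergence, there are constants $\gamma_r>0$ such that
\[
\E\big[Y_r'(P^i_{\rho_r}[w+\gamma_r]-P^i_{\rho_r})Y_r\big]\le\varepsilon_r.
\]
Define
\[
\gamma(\omega)=\gamma_0\wedge\inf\{\gamma_r:r\geq1,\ \omega\in\Omega_r\}.
\]
By the Borel--Cantelli lemma, almost every point of $\Omega_0$ lies in finitely many $\Omega_r$. So $\gamma>0$ a.s.\ on $\Omega_0$.

On $\Omega_r$ we have $\hat w\le w+\gamma_r$. Hence $\hat P$ is a subsolution for $w+\gamma_r$ from the stopping time equal to $\rho_r$ on $\Omega_r$ and to $T$ elsewhere. By maximality, $\hat P_{\rho_r}\le P_{\rho_r}[w+\gamma_r]$ on $\Omega_r$. Off $\Omega_r$ we have $|Y_r|^2\le4\varepsilon_r$, and $V$ is bounded. Therefore $\E[Y_r'V^i_{\rho_r}Y_r]\le c\varepsilon_r$.

The weights agree on $(s_r,\rho_r]$, so \eqref{id} for $P$ and for $\hat P$ gives
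\[
\E[\xi_r'V^i_{s_r}\xi_r]\le\E[Y_r'V^i_{\rho_r}Y_r]+c\,\E\int_{s_r}^{\rho_r}|X_r|^2dt+\cE_{s_r,\rho_r}(\xi_r,u_r)\longrightarrow0.
\]
Here $|\xi_r|^2\geq\frac12$, $s_r<\sigma$, and $s_r\to\sigma$ a.s. By Fatou's lemma the least eigenvalue of $V^i_{\sigma-}$ is zero. This is \eqref{sing}.

\emph{Step 4: nonexistence.} Suppose that $\check P$ is a solution for $\hat w$ and $\check P\geq\uP$, where $\uP$ is a subsolution for $w$. For $\delta>0$, let $\sigma_\delta$ equal $\sigma$ on $\{\gamma\geq\delta\}$ and $T$ elsewhere. Replace $(w,\uP)$ by $(\hat w,\uP-\psi I)$, with $\psi>0$ deterministic. On $(\sigma_\delta,T)$ the left side of \eqref{LMI} increases by at least
\[
\delta|u|^2-\dot\psi|x|^2-c_1\psi(|x|^2+|u|^2),
\]
for a constant $c_1>0$. This is nonnegative for $\psi_t=\delta e^{-c_1t}/c_1$. So $\uP-\psi I$ is a subsolution for $\hat w$ on $[\sigma_\delta,T]$, and Theorem \ref{uniq} gives $\check P=\hat P$ there. Letting $\delta\downarrow0$, we obtain on $\Omega_0$
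\[
\hat P_\sigma=\check P_\sigma=\check P_{\sigma-}\le\hat P_{\sigma-}\le\hat P_\sigma.
\]
This contradicts \eqref{strict} and \eqref{sing}.
\end{proof}

\begin{theorem}[Dimension three and higher]\label{three}
For all $d,n\geq3$ there is a model with $m=1$, $\ell=2$ and $w\geq0$ such that $w$ admits no left-regular subsolution, although $P[\hat w]$ is a solution for every $\hat w\geq w$.
\end{theorem}

\begin{proof}
Take $T=2$ and $q_{12}=q_{21}=1$, and let $\lambda,B,C_k,E,F,Q,G^a,G^b$ vanish. Let $e_1,\dots,e_d$ be the standard basis and $\mathbf e=e_1+\dots+e_d$.
\begin{itemize}
\item On $[0,1]$, in both regimes, $A=0$, $R_t=1-t$, $D_k=e_k$ for $k\le3$, and $D_k=0$ for $k>3$.
\item On $(1,2]$, $R=1$, all $D_k$ vanish, $A^1=\operatorname{diag}(1,\dots,d)$ and $A^2=A^1+\mathbf e\mathbf e'$.
\end{itemize}
By \eqref{id} with $u=0$ and Gronwall's inequality, $P[w]\le0$, so $P[w]=0$. Its $\kappa$ equals $3/(1-t)$ on $[0,1)$. Hence no subsolution is left-regular.

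Let $\hat w\geq w$, and write $P=P[\hat w]\geq0$. Every time other than $1$ is regular. By Theorem \ref{suff}, it remains to prove $P_{1-}=P_1$.

\emph{Step 1: almost surely, $P_1^i$ is zero or positive definite.} Let $\dot Y=A^{\alpha}Y$ on $[1,2]$, with $Y_1=x\neq0$ and the chain started from $i$ at time $1$. Put $m^j_t=\E[Y_tY_t'\one_{\alpha_t=j}]$. On $[1,2]$ the system \eqref{SRE} is linear, and It\^o's formula for $\sum_j\tr(P^jm^j)$ gives
\begin{equation}\label{lin}
x'P_1^ix=\sum_j\E\Big[\int_1^2\tr(\hat Q^j_tm_t^j)dt+\tr(\hat G^{b,j}m^j_2)\,\Big|\,\cF_1\Big].
\end{equation}

We claim that $m_t^j>0$ for $t>1$. Otherwise some $y\ne0$ has $y'Y_t=0$ for almost every path of the chain from $i$ to $j$. By continuity in the switching times, this holds for every piecewise constant path, whatever its endpoints. Perturb the constant path $1$ by a short visit to regime $2$ at time $s$, and differentiate in the length of the visit. This gives
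\[
\big(y'e^{A^1(t-s)}\mathbf e\big)\big(\mathbf e'e^{A^1(s-1)}x\big)=0,\qquad 1<s<t.
\]
Both factors are nonzero analytic functions of $s$, which is a contradiction.

By compactness, $m^j_t\geq c(t)|x|^2I$ with $c(\cdot)$ positive and continuous on $(1,2]$. So \eqref{lin} yields
\[
P_1^i\geq\sum_j\E\Big[\int_1^2c(t)\tr\hat Q^j_tdt+c(2)\tr\hat G^{b,j}\,\Big|\,\cF_1\Big]I.
\]
Where the right side vanishes, all $\hat G^{b,j}$ vanish and all $\hat Q^j$ vanish a.e.\ on $(1,2]$. There $P_1^i=0$.

\emph{Step 2: there is no jump.} Fix $i$ and put $\Gamma=P_1-P_{1-}$. On $\{P_1=0\}$ we have $\Gamma=0$, because $0\le P_{1-}\le P_1$.

Fix $x$ and deterministic $t_r\uparrow1$ with $t_r<1$. Choose $u_r$ with $\cE_{t_r,2}(x,u_r)\to0$. As $\widetilde A=-I/2$ on $[0,1]$, the state at time $1$ is $e^{-(1-t_r)/2}(x+Z_r)$, where
\[
Z_r=\sum_{k\le3}e_k\int_{t_r}^1e^{(t-t_r)/2}u_r\,dW^k.
\]
The atom of $K$ at $1$ is $\Gamma$, so $\Gamma(x+Z_r)\to0$ in $L^2$.

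Let $\cE_r^-$ be the form $\cE$ taken over the open interval $(t_r,1)$. By Proposition \ref{max}(i), $\cE^-_r(x,0)\to0$. Apply \eqref{id} with $\xi=0$ and $\rho\uparrow1$. Since the running costs are nonnegative,
\[
e^{-(1-t_r)}\E[Z_r'P_{1-}Z_r]\le\cE_r^-(0,u_r)\le2\cE_r^-(x,u_r)+2\cE_r^-(x,0)\longrightarrow0.
\]
It follows that $P_1Z_r\to-\Gamma x$ in $L^2$. On $\{P_1>0\}$, therefore, $Z_r\to Z_\infty:=-P_1^{-1}\Gamma x$ in probability.

Suppose that $\PP(P_1>0,\,Z_\infty\neq0)>0$. Then there is an open ball $\mathcal B$ in $\operatorname{span}(e_1,e_2,e_3)$, with centre $z_0\ne0$ and radius $|z_0|/2$, such that $\Omega'=\{P_1>0,\,Z_\infty\in\mathcal B\}$ has positive probability. A three-dimensional Brownian motion from $0$ ever hits $\mathcal B$ with probability $1/2$. By the time-change theorem, $\PP(Z_r\in\mathcal B\,|\,\cF_{t_r})\le1/2$. Since $\PP(\Omega'\,|\,\cF_{t_r})\to\one_{\Omega'}$ in $L^1$,
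\[
\PP(\Omega')=\lim_r\PP(\Omega'\cap\{Z_r\in\mathcal B\})\le\tfrac12\PP(\Omega'),
\]
a contradiction. Thus $\Gamma x=0$ a.s.\ for every $x$.
\end{proof}

Theorems \ref{suff}, \ref{nec} and \ref{three} together give the main result. Lemma \ref{link} transfers it to the system \eqref{jump}.

\begin{theorem}\label{main}
Let $\uP$ be a subsolution for $w$; if $w\geq0$, one may take $\uP=0$. Consider the statements:
\begin{enumerate}
\item[(a)] $w$ admits a left-regular subsolution;
\item[(b)] for every $\hat w\geq w$, $P[\hat w]$ is a solution of \eqref{SRE};
\item[(c)] for every $\hat w\geq w$, \eqref{SRE} has a solution that dominates $\uP$.
\end{enumerate}
Then (a)$\Rightarrow$(b)$\Rightarrow$(c). If $\min(d,n)\le2$, the three statements are equivalent. For all $d,n\geq3$, there is a model in which (b) holds and (a) fails.
\end{theorem}

We now give conditions on the coefficients alone. For $w\geq0$, a regime may be of either of the following types.
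\begin{itemize}
\item[(S)] Almost surely, each $t\in(0,T]$ has a left neighbourhood on which $\tB'\tB\le b\tR$ and $\sum_kD_k'D_k\le\nu\tR$ a.e., with $b$ integrable and $\nu$ bounded.
\item[(I)] $\tB'\tB\le b(\tR+\sum_kD_k'D_k)$ and $G^b\geq gI$, where $b\geq0$ is predictable, $g\in(0,1]$ is $\cF_T$-measurable, and
\[
\E\Big[g^{-p}\exp\Big(p\chi\int_0^Tb\,dt\Big)\Big]<\infty\qquad\text{for some }p>1,\ \chi>\frac{p+1}{p-1}.
\]
\end{itemize}
We call a type \emph{uniform} if it holds on all of $[0,T]$ with deterministic constants $b,\nu,g$.

\begin{corollary}\label{explicit}
Let $d,n,m$ be arbitrary, let $w\geq0$, and assign to each regime a type (S) or (I) that it satisfies. Then $P[w]$ is a nonnegative solution. If all types are uniform, it is the only nonnegative solution that is uniformly positive in the regimes of type (I).
\end{corollary}

\begin{proof}
We construct a left-regular subsolution $\uP^i=\phi^iI$ with $0\le\phi^i\le1$. The coupling terms in \eqref{LMI} are then nonnegative, so the regimes can be treated separately. For type (S), take $\phi=0$. For type (I), take
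\[
\phi_t=\E\Big[g^{-p}\exp\Big(p\int_t^T(\chi b+c_0)ds\Big)\,\Big|\,\cF_t\Big]^{-1/p}.
\]
This process is continuous and positive, and $\phi_T=g$. By It\^o's formula, for some predictable $\eta$,
\[
d\phi=\phi\Big(\chi b+c_0+\frac{p+1}2|\eta|^2\Big)dt+\phi\,\eta'dW.
\]
The function $r(x,u)=(f(x,u)+\sum_k|y_k|^2)^{1/2}$ is a seminorm. Hence $|\tB u|\le\sqrt b\,r(0,u)\le\sqrt b\,(r(x,u)+c|x|)$. Using $f\geq\phi f$, we find for large $c_0$ that
\begin{align*}
\mathsf H/\phi&\geq r^2-2(\sqrt b+|\eta|)|x|r-c(1+\sqrt b)|x|^2\\
&\geq-\big((\sqrt b+|\eta|)^2+c(1+\sqrt b)\big)|x|^2\geq-\Big(\chi b+c_0+\frac{p+1}2|\eta|^2\Big)|x|^2.
\end{align*}
The last step uses $(\sqrt b+|\eta|)^2\le\frac{p+1}{p-1}b+\frac{p+1}2|\eta|^2$. So \eqref{LMI} holds. Moreover $\underline\beta\le b/\phi$ and $\underline\kappa\le1/\phi$. Theorem \ref{suff} now applies.

In the uniform case $\phi$ is deterministic, so $P[w]\geq\uP$ belongs to the stated class. Given any solution $P$ in this class, decrease $g$ so that $\uP\le P$. The quantities $\underline\beta$, $\underline\kappa$ and $\underline\theta^2\le\tr(\dot\phi I+\underline\cL)$ are bounded. Put $v=|\underline\cR^{1/2}(u-\underline\Theta x)|$. The left side of \eqref{LMI} is at least $v^2$ for $\uP$. For $\uP-\psi I$ it is therefore at least $v^2-\dot\psi|x|^2-c_1\psi(v^2+|x|^2)$, with a constant $c_1>0$. Taking $\psi_t=e^{-c_1t}/c_1$ gives a subsolution, and Theorem \ref{uniq} yields $P=P[w]$.
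\end{proof}

\begin{corollary}\label{exact}
\begin{enumerate}
\item[(i)] Let $\min(d,n)\le2$ and $w=(0,R^i,0,0)_i$ with $R^i\geq0$. A nonnegative solution exists for every $\hat w\geq w$ if and only if every regime satisfies (S), where now $\tR=R$.
\item[(ii)] Let $d=1$, and let $\lambda$, the coefficients and $w\geq0$ be deterministic and constant in time. A nonnegative solution exists for every, possibly random, $\hat w\geq w$ if and only if in every regime
\[
\ker\Big(R+\lambda G^aF'F+G^b\sum_kD_k'D_k\Big)\subset\ker(B-\lambda F)\cap\bigcap_k\ker D_k.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), $P[w]=0$ as in the proof of Theorem \ref{three}, and (S) says that $0$ is left-regular. Apply Theorem \ref{main}.

In (ii), the inclusion gives uniform type (S) if $G^b=0$, and uniform type (I) if $G^b>0$. Conversely, suppose that $P=P[w]$ is left-regular, and let $u$ lie in the kernel on the left. The zero control in \eqref{id} gives $P_t\le G^b+c(T-t)$. Hence $u'\cR_tu\le c(T-t)\sum_k|D_ku|^2$. As $T$ is regular, all $D_ku$ vanish. Then $u'\cR_tu=0$, and so $\tB u=0$.
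\end{proof}

\begin{remark}
The Standard Case and Singular Case II of \cite{HSX} have $\tR$ uniformly positive, so they are of uniform type (S). Singular Case I is of uniform type (I). In all three, $\cR\geq\underline\cR>0$, as required there. Thus Corollary \ref{explicit} contains the three solvability theorems of \cite{HSX}. With Lemma \ref{link}, it also gives uniqueness for \eqref{jump} in the corresponding classes, which that paper left open.
\end{remark}

\begin{remark}
The criterion is one-sided in time. Let $d=m=n=1$, $\lambda=0$, $B=1$ and $0<t_0<T$ in Corollary \ref{exact}(i). Suppose first that $R_t=(t_0-t)^a$ before $t_0$, with $a>0$, and $R=1$ afterwards. For $D=0$, solvability is guaranteed exactly when $a<1$. For $D=1$, it is guaranteed for no $a$.

Suppose instead that $R=1$ up to $t_0$, and that $R$ is bounded, positive and continuous on $(t_0,T]$. Then solvability is guaranteed for both values of $D$, however fast $R_t$ tends to zero as $t\downarrow t_0$. In that case the cost for $w$ is not uniformly convex.
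\end{remark}

\begin{remark}
We do not obtain an exact criterion for $d,n\geq3$. The example in Theorem \ref{three} uses switching to exclude value matrices of rank one or two at time $1$. Whether (a) is necessary in these dimensions when there is a single regime is not settled here.
\end{remark}

\section{Solution to the stochastic LQ problem \eqref{LQ}}

In this section $\cR$, $\Theta$ and $dK$ are evaluated in the regime $\alpha_{t-}$.

\begin{theorem}\label{control}
Suppose that $w$ admits a subsolution, and let $P=P[w]$.
\begin{enumerate}
\item[(i)] $\inf_uJ(x,i_0,u)=x'P_0^{i_0}x$.
\item[(ii)] If $w$ admits a left-regular subsolution, an admissible control is optimal if and only if $\cR(u-\Theta X_-)=0$ a.e.\ on $[0,\zeta]$.
\item[(iii)] Suppose that $w\geq0$ and that, for some $\delta>0$, each regime either has $\tR\geq\delta I$, or has $\tR+\sum_kD_k'D_k\geq\delta I$ and $G^b\geq\delta I$. Then there is a unique optimal control, and it satisfies $u^*=\Theta X^*_-$.
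\end{enumerate}
\end{theorem}

\begin{proof}
For a family $P$, set $\mathbf P_t=P_t^{\alpha_t}$ for $t<\zeta$ and $\mathbf P_t=G^{\alpha_\zeta}$ for $t\geq\zeta$. Let $J_\rho(\xi,u)$ be the expected cost from an $\mathbb H$-stopping time $\rho\le\zeta$, with $X_\rho=\xi$. The default time and the switching times are distinct and totally inaccessible, whereas $K$ jumps at predictable times. So It\^o's formula gives, for every subsolution,
\begin{equation}\label{idH}
J_\rho(\xi,u)=\E[\xi'\mathbf P_\rho\xi]+\E\int_\rho^\zeta\big(|\cR^{1/2}(u-\Theta X_-)|^2dt+X_-'dK\,X_-\big).
\end{equation}
By Lemma \ref{quad}, $\inf_uJ_\rho(\xi,u)=\E[\xi'\Pi(\rho)\xi]$ for a bounded matrix $\Pi(\rho)\geq\mathbf P_\rho$.

Let $P^{(k)}\downarrow P[w]$ be the iterates defined in the appendix. We show by induction that $\Pi(\rho)\le\mathbf P^{(k)}_\rho$ for all $\rho$, which proves (i). For $k=0$, use the zero control and It\^o's formula.

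Assume the bound for $k$. Fix $t$, $x$, $i$ and an event $\Omega'\in\mathcal H_t$ contained in $\{t<\zeta,\alpha_t=i\}$. Let $(Y,v)$ solve \eqref{aux} with $Y_t=x$, and put $\eta_s=\exp(\frac12\int_t^s(\lambda-q_{ii})dr)$. On $\Omega'$, use the control $\eta v$ until the first switch or until $\zeta$, whichever is earlier, and a nearly optimal control afterwards. Before that time the state is $\eta Y$. Given $\mathcal H_t\vee\cF_T$, neither a switch nor the default occurs in $(t,s]$ with probability $\eta_s^{-2}$, and their rates are $q_{ij}$ and $\lambda$. Consequently
\[
\E[\one_{\Omega'}x'\Pi(t\wedge\zeta)x]\le\E\Big[\one_{\Omega'}\Big(\int_t^T\Big(f^i(Y,v)+\sum_{j\ne i}q_{ij}Y'P^{(k),j}Y\Big)ds+Y_T'G^{b,i}Y_T\Big)\Big].
\]
The infimum of the right side over $v$ is $\E[\one_{\Omega'}x'P_t^{(k+1),i}x]$. This proves the bound for $k+1$ at $t\wedge\zeta$. For general $\rho$, take its dyadic approximations $\rho_l\downarrow\rho$ and use the zero control until $\rho_l\wedge\zeta$. Right-continuity of $\mathbf P^{(k+1)}$ completes the induction.

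Part (ii) follows from (i), \eqref{idH} and Theorem \ref{suff}.

In (iii) every regime is of a uniform type. The deterministic subsolution in Corollary \ref{explicit} has $\underline\cR$ uniformly positive and $\underline\Theta$ bounded. The standard estimate for \eqref{state} and \eqref{idH} then give
\[
\E\int_0^\zeta|u|^2dt\le c|x|^2+c\,\E\int_0^\zeta|u-\underline\Theta X_-|^2dt\le c|x|^2+cJ(x,i_0,u).
\]
So the continuous quadratic functional $J$ is uniformly convex and has a unique minimizer. Since $\cR\geq\underline\cR>0$, part (ii) gives the feedback formula.
\end{proof}

Part (iii) includes Singular Case II with $G^b\geq0$ only. The verification theorem of \cite{HSX} assumes in that case that $G^b$ is uniformly positive. Part (ii) does not assert that the infimum is attained.

\section{Mean-variance hedging problem}

We illustrate the results in the market of \cite{HSX}; for general semimartingale markets see \cite{CK}. The wealth follows
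\[
dX=\pi'\mu\,dt+\pi'\varsigma\,dW+\pi'\varphi\,dM,\qquad X_0=x,
\]
with bounded $\mathbb F$-predictable $\mu^i,\varsigma^i,\varphi^i$. The claim is $H^i=H^{b,i}\one_{T<\tau}+H^{a,i}_\tau\one_{\tau\le T}$, where $H^{b,i}$ is bounded and $\cF_T$-measurable, and $H^{a,i}$ is bounded and $\mathbb F$-predictable. Minimizing $\E(X_\zeta-H^{\alpha_\zeta})^2$ is problem \eqref{LQ} for the two-dimensional state $(X,1)$, with $Q=R=0$ and $G^i=(1,-H^i)'(1,-H^i)$.

\begin{theorem}
Suppose that in each regime
\[
(\mu-\lambda\varphi)(\mu-\lambda\varphi)'\le b\,(\varsigma\varsigma'+\lambda\varphi\varphi'),\qquad \E\exp\Big(6\int_0^Tb\,dt\Big)<\infty,
\]
for some predictable $b\geq0$. Then the associated $2\times2$ system \eqref{SRE} has a maximal solution $P$, and the infimum of the hedging error is $(x,1)P_0^{i_0}(x,1)'$. An admissible $\pi$ attains it if and only if $\cR\pi+\cN(X_-,1)'=0$ a.e.\ on $[0,\zeta]$.
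\end{theorem}

\begin{proof}
Let $g=39/40$. For a large constant $c$, both $G^a$ and $G^b$ dominate $\operatorname{diag}(g,-c)$. The scalar wealth equation with weights $(0,0,g,g)$ is of type (I), with $b/g$ in place of $b$, $p=5/2$ and $\chi=12g/5>7/3$. Let $\phi$ be the subsolution from the proof of Corollary \ref{explicit}. A constant second diagonal entry $-c$ contributes zero to \eqref{LMI} for these lower bounds, and it does not enter $\cR$. So $\operatorname{diag}(\phi,-c)$ is a left-regular subsolution. Apply Theorems \ref{suff} and \ref{control}.
\end{proof}

Here $\varsigma\varsigma'+\lambda\varphi\varphi'$ may be singular and $b$ may be unbounded.

\appendix
\section{Appendix}

\begin{lemma}\label{quad}
Let $J(\xi,u)$ be an expected quadratic cost with bounded weights for \eqref{state} or \eqref{aux}, started at a stopping time $\rho$ of the corresponding filtration. If $J(\xi,u)\geq-c\E|\xi|^2$, then $\inf_uJ(\xi,u)=\E[\xi'\Pi\xi]$ for a bounded symmetric matrix $\Pi$, measurable at time $\rho$.
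\end{lemma}

\begin{proof}
Write $J=\langle M_0\xi,\xi\rangle+2\langle M_1\xi,u\rangle+\langle M_2u,u\rangle$ with bounded operators, where $M_2\geq0$. These operators commute with multiplication by indicators of events known at time $\rho$. The infimum of $J+\varepsilon\|u\|^2$ is the form of $M_0-M_1^*(M_2+\varepsilon)^{-1}M_1$. As $\varepsilon\downarrow0$, these operators decrease and stay above $-c$, so they converge strongly. The limit is bounded and self-adjoint, represents $\inf_uJ$, and commutes with the same indicators. It is therefore multiplication by a bounded symmetric matrix.
\end{proof}

\begin{proof}[Proof of Proposition \ref{max}]
\emph{Step 1: part (i).} The process $Y=K+\int\cN'\cR^\dagger\cN\,dt$ is nondecreasing, and $|\cL|\le c(1+|\Lambda|)$. Work between $\rho$ and a localizing time, and write $\E_\rho$ for conditional expectation. Taking the trace in \eqref{SRE}, and applying It\^o's formula to $|P|^2$, we get
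\[
\E_\rho\!\int d\tr Y\le c+c\,\E_\rho\!\int|\Lambda|dt,\qquad
\E_\rho\!\int|\Lambda|^2dt\le c+c\,\E_\rho\!\int|\Lambda|dt+c\,\E_\rho\!\int d\tr Y.
\]
Young's inequality and monotone convergence give the bound. A predictable increasing process $a$, starting from zero and with potential bounded by $c$, satisfies $\E a_T^2\le2c\,\E a_T$. This gives the square integrability.

\emph{Step 2: one regime.} We follow the dynamic programming method of \cite{T2,ZYM}. Fix $i$, and replace $\sum_{j\neq i}q_{ij}P^j$ by a given bounded predictable symmetric $\Gamma$. Let $J_\sigma(\xi,u)$ be the cost for \eqref{aux} with running cost $g(x,u)=f^i(x,u)+x'\Gamma x$ and terminal weight $G^{b,i}$. Assume that $J_\sigma(\xi,u)\geq-c\E|\xi|^2$ for all $\sigma,\xi,u$.

Lemma \ref{quad} gives uniformly bounded value matrices $P_t$ at deterministic times. By concatenation of controls, $X'PX+\int_0^\cdot g\,dt$ is a submartingale for every pair started at time $0$. For $u=0$ and $X_0=x$, its mean at $t$ is $\inf_uJ_0(x,u\one_{(t,T]})$. This function of $t$ is nondecreasing and upper semicontinuous, hence right-continuous. So the submartingale has a c\`adl\`ag version. The uncontrolled fundamental matrix is invertible, and polarization shows that $P$ has a c\`adl\`ag semimartingale version $dP=dH+\sum_k\Lambda_kdW^k$.

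Now take $u=\Theta_0X$ with a constant rational matrix $\Theta_0$, and let $X_0$ be rational. The finite variation part of the corresponding submartingale is nondecreasing. Since the fundamental matrix is again invertible,
\[
dH+(\cL+\Theta_0'\cN+\cN'\Theta_0+\Theta_0'\cR\Theta_0)dt\geq0.
\]
Thus the singular part of $H$ is nondecreasing, and \eqref{LMI} holds with $\Gamma$ as coupling term.

By \eqref{id}, $\inf_uJ_\sigma(\xi,u)\geq\E[\xi'P_\sigma\xi]$ at every stopping time. For the reverse inequality, use the zero control until a dyadic approximation $\sigma_l\downarrow\sigma$, use a nearly optimal control afterwards, and let $l\to\infty$. Hence $P$ represents the value at all stopping times. We denote this process by $\mathcal V^i(\Gamma)$; it is nondecreasing in $\Gamma$.

\emph{Step 3: part (ii).} Put $P^{(0),i}_t=c_1e^{c_1(T-t)}I$. Take $c_1$ so large that $P^{(0),i}_T\geq G^{b,i}$ and that the left side of \eqref{LMI} for $P^{(0)}$ is nonpositive at $u=0$. Let $\uP$ be any subsolution on an interval $[\sigma,T]$. Using the zero control, we see that
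\[
v(t)=\max_i\|(\uP_t^i-P^{(0),i}_t)^+\one_{\sigma\le t}\|_\infty
\]
satisfies $v(t)\le c\int_t^Tv$. So $\uP\le P^{(0)}$. Define
\[
P^{(k+1),i}=\mathcal V^i\Big(\sum_{j\ne i}q_{ij}P^{(k),j}\Big).
\]
By induction and \eqref{id}, every iterate dominates every subsolution on its interval. In particular, the assumed subsolution on $[0,T]$ supplies the lower bound needed in Step 2. The zero control gives $P^{(1)}\le P^{(0)}$, so the iterates decrease to a bounded predictable limit $P^\infty$.

Put $P^i[w]=\mathcal V^i(\sum_{j\neq i}q_{ij}P^{\infty,j})$. Interchanging the infima over $k$ and $u$ shows that $P[w]=P^\infty$ at every stopping time. Hence $P[w]$ is a subsolution of the coupled system, and it dominates all the others. Since it represents the value, \eqref{id} gives $\inf_u\cE_{\sigma,T}(\xi,u)=0$.

\emph{Step 4: part (iii).} By (ii), $P[w+1/k]$ decreases to a limit $P^*\geq P[w]$. The same interchange of infima shows that $P^{*,i}=\mathcal V^i(\sum_{j\ne i}q_{ij}P^{*,j})$ at every stopping time, where $\mathcal V^i$ is formed with the weights $w$. So $P^*$ agrees at every stopping time with a subsolution for $w$, and $P^*_\rho\le P_\rho[w]$.
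\end{proof}

\begin{thebibliography}{99}
\bibitem{Al} A. Albert, Conditions for positive and nonnegative definiteness in terms of pseudoinverses, \emph{SIAM J. Appl. Math.} 17 (1969).
\bibitem{BR} T. R. Bielecki and M. Rutkowski, \emph{Credit Risk: Modeling, Valuation and Hedging}, Springer, 2002.
\bibitem{CK} A. \v Cern\'y and J. Kallsen, On the structure of general mean-variance hedging strategies, \emph{Ann. Probab.} 35 (2007).
\bibitem{CAM} D. J. Clements, B. D. O. Anderson and P. J. Moylan, Matrix inequality solution to linear-quadratic singular control problems, \emph{IEEE Trans. Automat. Control} 22 (1977).
\bibitem{DWXZ} K. Ding, J. Wen, J. Xiong and X. Zhang, Stochastic Riccati equations with jumps for indefinite linear-quadratic control: A stochastic value-flow approach, arXiv:2605.13204.
\bibitem{Du} K. Du, Solvability conditions for indefinite linear quadratic optimal stochastic control problems and associated stochastic Riccati equations, \emph{SIAM J. Control Optim.} 53 (2015).
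\bibitem{HP} J. M. Harrison and S. R. Pliska, Martingales and stochastic integrals in the theory of continuous trading, \emph{Stochastic Process. Appl.} 11 (1981).
\bibitem{HSX} Y. Hu, X. Shi and Z. Q. Xu, Stochastic linear-quadratic control with a jump and regime switching on a random horizon, arXiv:2201.06844.
\bibitem{HSX2} Y. Hu, X. Shi and Z. Q. Xu, Comparison theorems for multi-dimensional BSDEs with jumps and applications to constrained stochastic linear-quadratic control, arXiv:2311.06512.
\bibitem{Ka} N. Kazamaki, \emph{Continuous Exponential Martingales and BMO}, Lecture Notes in Math. 1579, Springer, 1994.
\bibitem{KLN} I. Kharroubi, T. Lim and A. Ngoupeyou, Mean-variance hedging on uncertain time horizon in a market with a jump, \emph{Appl. Math. Optim.} 68 (2013).
\bibitem{KT} M. Kohlmann and S. Tang, Minimization of risk and linear quadratic optimal control theory, \emph{SIAM J. Control Optim.} 42 (2003).
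\bibitem{RY} D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.
\bibitem{SX} X. Shi and Z. Q. Xu, Constrained stochastic linear quadratic control under regime switching with controlled jump size, \emph{Appl. Math. Optim.} 93 (2026), article 3.
\bibitem{SXY} J. Sun, J. Xiong and J. Yong, Indefinite stochastic linear-quadratic optimal control problems with random coefficients: Closed-loop representation of open-loop optimal controls, \emph{Ann. Appl. Probab.} 31 (2021).
\bibitem{T1} S. Tang, General linear quadratic optimal stochastic control problems with random coefficients: Linear stochastic Hamilton systems and backward stochastic Riccati equations, \emph{SIAM J. Control Optim.} 42 (2003).
\bibitem{T2} S. Tang, Dynamic programming for general linear quadratic optimal stochastic control with random coefficients, \emph{SIAM J. Control Optim.} 53 (2015).
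\bibitem{WLXZ} J. Wen, X. Li, J. Xiong and X. Zhang, Stochastic linear-quadratic optimal control problems with random coefficients and Markovian regime switching system, \emph{SIAM J. Control Optim.} 61 (2023).
\bibitem{ZDM} F. Zhang, Y. Dong and Q. Meng, Backward stochastic Riccati equation with jumps associated with stochastic linear quadratic optimal control with jumps and random coefficients, \emph{SIAM J. Control Optim.} 58 (2020).
\bibitem{ZYM} F. Zhang, Z. Yang and Q. Meng, Degenerate stochastic linear--quadratic control and backward stochastic Riccati equations with compensating measures, arXiv:2612.01354.
\end{thebibliography}

\end{document}
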